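# The Sparsity Exponent of Stepwise Regression Is 1/3 in Poisson Models with Bounded Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pijyan, Zheng, Hong and Li proved that stepwise regression estimates a generalized linear model consistently when the true model size $s$ satisfies $s\log p=o(n^{1/3})$, under further conditions that keep noise variables from being preferred to signals. We ask how large $s$ may be if the predictors are only assumed bounded and well conditioned, and the true linear predictor bounded. Let $s=n^a$, and let $p\ge\sqrt n$ be polynomial in $n$. In logistic and Poisson models, stepwise regression with a large enough penalty is consistent for $a<1/3$. For every $a>1/3$ we construct Poisson models, with covariance matrix tending to the identity, in which the procedure started from the null model selects no relevant predictor, whatever its tuning parameters. For both families we also find the critical exponents of three competitors: $1/2$ for LASSO with penalty level at least $n^{-1/2}$, $2/3$ for exhaustive search by the extended BIC, and $4/5$ for maximum likelihood in the true model. Whether $1/3$ is sharp for logistic stepwise regression remains open.

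**Keywords:** estimation consistency; generalized linear models; lower bounds; Poisson regression; stepwise regression

## 1. Introduction

Stepwise regression is a common way to obtain a small model and unshrunken effect estimates from many predictors. Its behavior in linear models has been studied extensively [2,3]. Under sparse eigenvalue conditions, forward regression stops after $O(s)$ steps with error of order $(s\log p/n)^{1/2}$ [4], so the true model size $s$ may be nearly proportional to $n$. Results of this type for other losses [5–7] assume restricted strong convexity, which logistic and Poisson likelihoods need not have.

For generalized linear models (GLMs) with bounded predictors, Pijyan et al. [1], building on [8], proved consistency of a forward–backward procedure called STEPWISE. Their result leaves two questions. First, it needs a signal strength condition, a bound on the least false parameters of all small submodels, and a condition that makes noise variables uniformly less attractive than signals. Can these be removed? Second, it needs $s\log p=o(n^{1/3})$, far from the range available in linear models. Does the exponent reflect a real obstruction?

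Similar gaps exist for other estimators. The standard theory of LASSO with bounded predictors assumes $s^2\log p=o(n)$ [9,10], and that of maximum likelihood in logistic models assumes $s^2=o(n)$ [11]. A claimed extension of the latter to $s=o(n)$ [12] has a flawed proof [13]. Sharper results concern Gaussian or similarly regular designs [14,15].

We show that the three extra assumptions of [1] can be dropped for well-conditioned predictors, and that the exponent $1/3$ is then exact for Poisson models. Above it, the forward stage can recruit nearly $s^2$ noise variables and stop without finding a single signal. The closest earlier examples that we know slow down greedy selection in linear models by means of a large condition number [16]. We also use noise variables that share a component with the signal, but our condition number tends to 1. The obstruction comes from the shape of the likelihood.

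Table 1 summarizes the results. Consistency is presented in [1] as an advantage of STEPWISE over LASSO. In our class of Poisson models, the worst-case comparison goes the other way.

**Table 1.** Limits of consistency under Conditions (1)–(4) of Section 3. The theorems specify the tuning parameters.

| Estimator | Consistent if | Inconsistent example with $s=n^a$, $p\le n$ | Family of the example |
|---|---|---|---|
| STEPWISE | $s^3\log p=o(n)$ | $a>1/3$ | Poisson |
| LASSO | $s^2\log p=o(n)$ (known) | $a>1/2$ | both |
| Exhaustive search | $s^{3/2}\log p=o(n)$ | $a>2/3$ | both |
| Fit of the true model | $s^{5/4}=o(n)$ | $a\ge4/5$ | both |

## 2. Method

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(1,X_1,\dots,X_p)^{\rm T}$. Given $\mathbf X$, the outcome follows the canonical GLM with linear predictor $\mathbf X^{\rm T}\beta_*$ and cumulant function $b(\theta)=\log(1+e^\theta)$ (logistic) or $b(\theta)=e^\theta$ (Poisson). Write $\mu=b'$ and $\sigma=b''$, and let $\mathbb E_n$ denote the sample mean. The log-likelihood is
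$$\ell(\beta)=\mathbb E_n\{Y\mathbf X^{\rm T}\beta-b(\mathbf X^{\rm T}\beta)\}.$$
The true model is $\mathcal M=\{0\}\cup\{j:\beta_{*j}\ne0\}$. Let $\hat\beta_S$ maximize $\ell$ over vectors supported on $S$. The procedure of [1] has two stages.

**Forward stage:** Start from $F_0=\{0\}$. Obtain $F_{k+1}$ from $F_k$ by adding the covariate that gives the largest refitted likelihood, breaking ties by index. Stop at the first $k$, denoted by $k^*$, with $\mathrm{EBIC}(F_{k+1})>\mathrm{EBIC}(F_k)$. Here the extended BIC [17] is
$$\mathrm{EBIC}(S)=-2\ell(\hat\beta_S)+2\tau|S|,\qquad \tau=\frac{\log n+2\eta_1\log p}{2n}.$$

**Backward stage:** Start from $F_{k^*}$. Repeatedly delete the variable whose removal lowers the refitted log-likelihood least, as long as the loss is at most $\eta_2\log n/(2n)$. The fit of the final model is $\hat\beta$.

We compare $\hat\beta$ with three other estimators. The LASSO estimator $\hat\beta^{\rm L}$ maximizes $\ell(\beta)-\lambda'\sum_{j\ge1}|\beta_j|$. The exhaustive search estimator $\hat\beta^{\rm E}$ is the fit of a model that minimizes EBIC among all $S\ni0$ with $|S|\le q$. The oracle estimator is $\hat\beta_{\mathcal M}$.

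## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf v^{\otimes2}=\mathbf v\mathbf v^{\rm T}$. Positive constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to 1. Put
$$L=\log n,\qquad \lambda=(\log p/n)^{1/2},\qquad q_n=\lfloor n/(L^4\log p)\rfloor .$$
The distribution may depend on $n$, subject to the following conditions for a fixed $K\ge1$.

1. $|\mathcal M|\le s$ and $|\mathbf X^{\rm T}\beta_*|\le K$.
2. $\|\mathbf X\|_\infty\le K$, and $E(X_j)=0$, $E(X_j^2)=1$ for $j\ge1$.
3. All eigenvalues of $E(\mathbf X^{\otimes2})$ lie in $[1/K,K]$.
4. $p\ge\sqrt n$ and $s\ge L^8$.

Condition (1) retains one consequence of the $L_1$ bound that [1] places on all least false parameters. Condition (2) is taken from [1]. Condition (3) is stronger than the sparse Riesz condition used there, which strengthens the lower bounds. Condition (4) simplifies logarithmic factors; note that $s$ is only an upper bound on $|\mathcal M|$. Nothing is assumed about signal strength.

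**Theorem 1.** *Suppose Conditions (1)–(4) hold and $s^3\log p=o(n)$. Fix $\eta_2\ge0$, and fix $\eta_1$ sufficiently large in terms of $K$. With high probability, $k^*\le Cs^2$ and*
$$\|\hat\beta-\beta_*\|\le C\left\{\left(\frac{s^2\log p}{n}\right)^{1/2}+\frac{s^3\log p}{n}\right\}.$$

The bound of $Cs^2$ steps looks wasteful beside the $O(s)$ steps needed in linear models. Our main result shows that neither its exponent nor that of the sample size can be reduced.

**Theorem 2.** *Fix $a\in(1/3,1)$ and let $s=n^a$. There are Poisson models satisfying Conditions (1)–(4) with $K=3$, such that $p\sim n^{2/3}$, $|\mathcal M|\le n^{2/5}$, every nonzero slope is at least $n^{-1/5}$, $E(\mathbf X^{\otimes2})-\mathbf I\to0$ in operator norm, and the following hold.*

*(i) With high probability, simultaneously for all $\eta_1,\eta_2\ge0$,*
$$F_{k^*}\cap\mathcal M=\{0\}\qquad\text{and}\qquad\|\hat\beta-\beta_*\|\ge1 .$$
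*(ii) For each fixed $\eta_1\ge0$, with high probability $k^*\ge n^{1-a}$.*

Since (i) is simultaneous, it covers tuning by cross-validation. As $a\downarrow1/3$, the bound in (ii) becomes $s^{2-o(1)}$. The example violates the $L_1$ bound of [1], so it does not show that $1/3$ is necessary under all the assumptions made there.

The next two theorems show that LASSO and exhaustive search are consistent on this example, and locate their own limits. Theorem 3(i) is essentially known [9,10] and is included for comparison.

**Theorem 3.** *(i) Suppose Conditions (1)–(4) hold, $s^2\log p=o(n)$, and $\lambda'$ is a sufficiently large constant multiple of $\lambda$. With high probability, $\|\hat\beta^{\rm L}-\beta_*\|\le C(s\log p/n)^{1/2}$.*

*(ii) Let $s=n^a$ with $a\in(1/2,1)$. Each family contains models satisfying Conditions (1)–(4) with $K=3$ for which $\inf_{\lambda'\ge n^{-1/2}}\|\hat\beta^{\rm L}-\beta_*\|\ge1-o_p(1)$.*

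**Theorem 4.** *Let $s\le q\le q_n/2$.*

*(i) Suppose Conditions (1)–(4) hold and $\eta_1$ is fixed and sufficiently large. With high probability,*
$$\|\hat\beta^{\rm E}-\beta_*\|\le C\{(s\log p/n)^{1/2}+s^{3/2}\log p/n\}.$$
*(ii) Let $s=n^a$ with $a\in(2/3,1)$. Each family contains models satisfying Conditions (1)–(4) with $K=3$ for which $\inf_{\eta_1\ge0}\|\hat\beta^{\rm E}-\beta_*\|\ge1-o_p(1)$.*

Finally, even perfect selection does not make an unpenalized refit consistent for all $s=o(n)$.

**Theorem 5.** *(i) Suppose Conditions (1)–(3) hold and $s\log n=o(n)$. Then $\hat\beta_{\mathcal M}$ exists with high probability, and*
$$\|\hat\beta_{\mathcal M}-\beta_*\|=O_p\{(s/n)^{1/2}+s^{5/2}/n^2\}.$$
*(ii) Let $s=n^a$ with $a\in(2/3,1)$. Each family contains models satisfying Conditions (1)–(4) with $K=3$ for which $\|\hat\beta_{\mathcal M}-\beta_*\|\ge cs^{5/2}/n^2$ with high probability.*

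Thus the classical rate $(s/n)^{1/2}$ is guaranteed up to $s=n^{3/4}$, and for no larger power of $n$. Proofs are given in Appendix A.

## 4. Examples

A *balanced vector* of even length is a uniformly chosen vector of signs with sum zero. In each example, the covariates are centered and scaled after their definition, which changes no fitted likelihood of a model containing the intercept.

**Example 1** (for Theorem 2). Fix an integer $m\ge2$ with $(4m+3)/(3m^2)<\min(a,2/5)-1/3$. Let $J=m^2$, and let $\Lambda$ be the largest even integer not exceeding $n^{1/(3J)}$. For $1\le i\le J$, put
$$k_i=\Lambda^{2i},\qquad H_i=(L\Lambda)^i,\qquad d_i=H_i/k_i=(L/\Lambda)^i .$$
Also put
$$\nu=\Lambda^{-m},\qquad B=\Lambda^{J/2+2m+1},\qquad s_0=\Lambda B^2 .$$

Consider a reference experiment with the following independent parts: a random sign $Z$; balanced vectors $U_i$ of length $k_i$; and a family of disjoint events $A_1,\dots,A_J$ with $P(A_i)=1/k_i$. Lemma A4 supplies a list $\Omega$ of $N=\lceil n^{3/4}\rceil$ outcomes that approximates this experiment. To generate one observation, draw $\omega$ uniformly from $\Omega$, and independently draw a balanced vector $U_0$ of length $s_0$.

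The relevant covariates are
$$V_j=U_{0j}+Z/\sqrt{s_0},\qquad 1\le j\le s_0,$$
and $Y$ is Poisson with linear predictor $Z=s_0^{-1/2}\sum_jV_j$. To define the noise covariates, which we call *decoys*, let
$$h_t=Z-H_t1_{A_t},\qquad Q_1=h_1,\qquad Q_i=\frac{h_i-h_{i-1}}{1-\nu}\ \ (2\le i\le J),\qquad Q_{J+1}=0 .$$
Block $i$ consists of the decoys
$$W_{ij}=U_{ij}+\bar W_i\quad(1\le j\le k_i),\qquad \bar W_i=(Q_i-\nu Q_{i+1})/H_i .$$
Thus $\bar W_i$ is the average of block $i$. Telescoping gives
$$h_t=\sum_{i=1}^Jw_{ti}\bar W_i,\qquad w_{ti}=H_i\,\nu^{(i-t)_+}.\tag{1}$$

Each $h_t$ equals the true predictor except on a rare event, where it is very negative. The Poisson likelihood charges only about $d_t$ for this error. A negative multiple of $h_t$ creates a positive excursion, which is far more costly, so good fits combine the $h_t$ with almost nonnegative weights. By (1), $h_t$ also puts small positive weights on later blocks, and nonnegative combinations cannot cancel them. The omitted decoys therefore keep large scores and draw the search toward $h_{t+1}$.

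**Example 2** (for Theorems 3 and 4). Let $s_0$ and $k$ be the largest even integers not exceeding $s-1$ and $s_0/L^4$, respectively, and put $H=L\sqrt k$. Take, independently, a sign $Z$, balanced vectors $U_0,U_1$ of lengths $s_0,k$, and an event $A$ of probability $1/k$. With $h=Z-H1_A$, the covariates are
$$V_j=U_{0j}+Z/\sqrt{s_0}\quad(j\le s_0),\qquad W_j=U_{1j}+h/H\quad(j\le k).$$
The true linear predictor is $Z$.

**Example 3** (for Theorem 5). Let $N\in(s/2,s]$ be a power of 2. On $\{0,1\}^{\log_2N}$, consider the Walsh functions $\chi_j(\omega)=(-1)^{j\cdot\omega}$, and let $h$ be one nonconstant Walsh function. Give $\omega$ probability $\{1-h(\omega)/2\}/N$. For a small fixed $\delta>0$, the $N-2$ covariates are
$$\chi_j+\gamma h\quad(\chi_j\ne1,h),\qquad \gamma=(\delta N^2/n-1)^{-1}.$$
The true linear predictor $\theta$ has all slopes nonzero and satisfies $\max_\omega|\theta(\omega)+1|\to0$. For instance, Hoeffding's inequality shows that slopes $\pm1/(L\sqrt N)$ work for suitable signs. The design makes the classical second-order biases [18] of $N-1$ cells accumulate in the remaining cell.

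## 5. Discussion

With bounded, well-conditioned predictors, a linear predictor can be far from the truth in mean square and still have almost the same likelihood. The four estimators encounter such predictors at different sparsity levels. In Poisson models STEPWISE does so first, because it can assemble nearly $s^2$ variables, and more variables can confine an error to a rarer event.

Some questions remain. First, Theorem 2 uses the asymmetry of the Poisson likelihood. For logistic STEPWISE we prove only that the exponent is at least $1/3$. Second, the lower bounds in Theorems 2–4 have polynomial $p$ and determine the power of $n$, but not the logarithmic factors at the boundary. Third, the designs are deliberately unfavorable and do not describe performance with, for example, Gaussian predictors.

## Appendix A. Proofs of Main Theorems

Let $\epsilon=Y-\mu(\mathbf X^{\rm T}\beta_*)$, $\bar Y=\mathbb E_nY$ and $\psi(u)=\min(u^2,|u|)$. We also write $\ell(f)$ for the log-likelihood of a linear predictor $f$. Throughout, $n$ is sufficiently large. The lemmas follow the main proofs.

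**Proof of Theorem 1.** Work on the events of Lemmas A1 and A3. Continue the forward path beyond $k^*$, keeping it constant if the covariates are exhausted. All models considered below have size $O(s^2)=o(q_n)$. Put
$$G_k=\ell(\beta_*)-\ell(\hat\beta_{F_k}),\qquad g_k=\|\nabla\ell(\hat\beta_{F_k})\|_\infty,\qquad e_k=\|(\beta_{*j})_{j\notin F_k}\|.$$
Concavity and the score equations give $G_k\le g_k\sqrt s\,e_k$. By Lemma A3, whenever $G_k>0$,
$$G_k-G_{k+1}\ge cG_k^2/(se_k^2).$$
Conditions (1) and (3) give $e_k\le\|\beta_*\|\le C$. As in [5], $1/G_k$ therefore grows by at least $c/s$ per step while it is positive, so $G_k\le Cs/k$.

Also $e_k\le\|\hat\beta_{F_k}-\beta_*\|$. If $G_k\ge(k+s)\lambda^2$, Lemma A1(ii),(iv) gives $e_k^2\le C\{G_k+(k+s)G_k^2\}$, and hence
$$G_k-G_{k+1}\ge c\min\left\{\frac{G_k}{s},\frac1{s(k+s)}\right\}.\tag{A1}$$

Let $T=\lceil C_1s^2\rceil$ with $C_1$ large, and suppose $G_{2T}>3T\lambda^2$. By (A1), each step between $T$ and $2T$ either lowers $G_k$ by at least $c/(3sT)$ or multiplies it by at most $1-c/s$. Since $G_T\le Cs/T$, at most $T/2$ steps are of the first kind. Thus $G_{2T}\le Ce^{-cT/(2s)}\le1/n$, a contradiction.

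So $G_{2T}\le3T\lambda^2$. If $k^*\ge3T$, Lemma A1(iv) would give
$$-4CT\lambda^2\le G_{3T}\le3T\lambda^2-T\tau .$$
This is impossible for large $\eta_1$, since $\eta_1\lambda^2\le\tau\le(\eta_1+1)\lambda^2$. Hence $k^*<3T$.

At the stopping step, either $G_{k^*}\le4T\lambda^2$, or (A1) holds with its left side below $\tau$. In the second case $G_{k^*}\le Cs\tau$, because $sT\tau\to0$. Each backward step costs at most $\eta_2\lambda^2$. Therefore $\ell(\beta_*)-\ell(\hat\beta)\le Cs^2\lambda^2$, and $\hat\beta-\beta_*$ has at most $Cs^2$ nonzero entries. Lemma A1(iv),(ii) gives $\|\hat\beta-\beta_*\|\le C(s\lambda+s^3\lambda^2)$. □

**Proof of Theorem 2.** Use Example 1. Constants may depend on $m$. The choice of parameters gives
$$p\sim k_J\sim n^{2/3},\quad d_J\sim L^Jn^{-1/3},\quad s_0+1\le n^{\min(a,2/5)},\quad Ld_J\sqrt n\le B\le n^{1/5}.$$

*Step 1: the conditions hold.* By definition,
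$$\bar W_i=-\{1+O(\nu)\}1_{A_i}+O\{(L\Lambda)^{-1}\}1_{A_{i-1}}+O(\nu L\Lambda)1_{A_{i+1}},$$
where $1_{A_0}$ is read as $Z$ and $1_{A_{J+1}}$ as 0. Thus all covariates are bounded by $2+o(1)$. Lemma A4(a) gives $P(A_i)\sim1/k_i$, so $\sqrt{k_i}(\bar W_i+1_{A_i})\to0$ in mean square.

Decompose a coefficient vector on block $i$ orthogonally as $\mathbf c_i+\gamma_i\mathbf 1/\sqrt{k_i}$, where $\mathbf c_i$ has sum zero. Its linear predictor is $\mathbf c_i^{\rm T}U_i+\gamma_i\sqrt{k_i}\,\bar W_i$. The relevant block similarly gives $\mathbf c_0^{\rm T}U_0+\gamma_0Z$. By Lemma A4(a) and the independence of $U_0$, the second moment matrix of $(1,V,W)$ is $\mathbf I+o(1)$. This persists after standardization, and Conditions (1)–(4) hold with $K=3$. The $s_0$ nonzero standardized slopes are at least $s_0^{-1/2}$. From now on we use the unstandardized covariates.

With high probability, the conclusions of Lemmas A1 and A3 hold, every $\omega\in\Omega$ occurs between $n/(2N)$ and $2n/N$ times, and
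$$\mathbb E_n(Y1_{A_i})\le C/k_i\ \ (i\le J),\qquad c\le\bar Y\le C,\qquad \mathbb E_n\epsilon^2=\{1+o(1)\}\bar Y .$$
The last three statements follow from Chebyshev's inequality. On this event, sample and population means of nonnegative functions of $\omega$ agree within a factor of 2. All fits exist, since $p+1\le q_n$.

*Step 2: a poor fit leaves a decoy with a large score.* Let $S$ consist of the intercept and any set of decoys. The bounds in Steps 2 and 3 are uniform in $S$. Let $\hat f$ be its fitted linear predictor, and put
$$u=\hat f-Z,\quad r=Y-e^{\hat f},\quad g=\max_{i,j}|\mathbb E_n(rW_{ij})|,\quad \rho=\mathbb E_n(rZ),\quad D=\mathbb E_n\{u(e^u-1)\}.$$
Note that $u(e^u-1)\ge\max\{\psi(u)/2,\,u_+^2\}$. Since $\mathbb E_n(r\hat f)=0$,
$$\rho=\mathbb E_n\{e^Zu(e^u-1)\}-\mathbb E_n(\epsilon u).$$
Lemma A1(iii) and $p\lambda^2=o(d_J)$ now give
$$cD-o(d_J)\le\rho\le CD+o(d_J).\tag{A2}$$
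In particular $D\le C$, because $|\rho|\le\mathbb E_n|r|\le2\bar Y$. We claim that
$$D\le CBg+Ld_J.\tag{A3}$$

Assume $D\ge Ld_J$, and let $t$ be the least index with $Ld_t\le D$. Let $\phi_i$ be the fraction of block $i$ omitted from $S$. Selected decoys have zero score, and $r\le Y$. Hence (1) gives
$$\rho=\mathbb E_n(rh_t)+H_t\mathbb E_n(r1_{A_t})\le g\sum_i\phi_iw_{ti}+Cd_t .$$
By (A2) and $d_t\le D/L$, it suffices to prove
$$\sum_i\phi_iw_{ti}\le B.\tag{A4}$$
If $t\le2$, this follows from $w_{ti}\le H_2=o(B)$. Suppose $t\ge3$, so that $D<Ld_{t-1}=o(1)$.

Let $y_i$ be the sum of the fitted coefficients in block $i$, and let $\mathbf c_i$ be those coefficients minus their average. Each $\bar W_i$ is a linear combination of $h_1,\dots,h_J$, so we may write $\sum_iy_i\bar W_i=\sum_j\alpha_jh_j$. The $\bar W_i$ are linearly independent by Step 1, so (1) gives $y_i=\sum_j\alpha_jw_{ji}$. With $\alpha_0$ the intercept,
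$$u=v-\sum_{j=1}^J\alpha_jH_j1_{A_j},\qquad v=\alpha_0+\Big(\sum_{j=1}^J\alpha_j-1\Big)Z+\sum_i\mathbf c_i^{\rm T}U_i .$$
Let $[v]$ be the Euclidean norm of the coefficients of $v$. We have $E|u|\le\{E\psi(u)\}^{1/2}+E\psi(u)\le C\sqrt D$. Moreover, $u=v$ outside an event of probability $o(1)$. Lemma A4(a),(b) and the Cauchy–Schwarz inequality give $c[v]\le E|v|\le C\sqrt D+o([v])$. Thus
$$[v]\le C\sqrt D.\tag{A5}$$

On $A_j$ we have $-\alpha_jH_j\le u_++|v|$. Since $E(u_+^2+v^2)\le CD$ and $H_j^2P(A_j)\ge1$, it follows that
$$\alpha_j\ge-C\sqrt D\qquad(1\le j\le J).\tag{A6}$$
This is where the asymmetry of the Poisson likelihood enters.

On $A_j$ we also have $|\alpha_j|H_j\le\psi(u)+v^2+2$. Integrating over $A_j$ gives $|\alpha_j|\le CD/d_j+C/H_j$. For $1\le j\le t-2$ this is $o(1)$, since $D/d_j\le L^2/\Lambda$. By (A5), $\sum_{j\ge1}\alpha_j=1+o(1)$, and therefore $\sum_{j\ge t-1}\alpha_j\ge1/2$. The weights $w_{ji}$ lie in $[0,H_i]$ and are nondecreasing in $j$. Together with (A6), this yields
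$$y_i\ge w_{t-1,i}/2-C\sqrt D\,H_i .$$

Each omitted decoy contributes an entry $-y_i/k_i$ to $\mathbf c_i$. Thus (A5) gives $\phi_iy_i^2/k_i\le CD$, and so $\phi_i|y_i|\le C\sqrt D\,H_i$. Consequently,
$$\phi_iw_{ti}\le\nu^{-1}\phi_iw_{t-1,i}\le C\Lambda^m\sqrt D\,H_i .$$
For $i\le t+m$, the right side is at most $CL^{2J}\Lambda^{2m+(t+1)/2}=o(B)$. For $i>t+m$, we have directly $w_{ti}\le H_J\nu^m=L^J=o(B)$. This proves (A4), and hence (A3).

Put $\bar g=g+n^{-1/2}$. From (A2), (A3) and $s_0=\Lambda B^2$,
$$D\le CB\bar g,\qquad |\rho|/\sqrt{s_0}=o(\bar g).\tag{A7}$$

*Step 3: a bound on the fitted means.* Let $z=e^{\hat f}-e^Z=\epsilon-r$, which is a function of $\omega$. Considering $|u|\le1$ and $|u|>1$ separately gives
$$\mathbb E_n|z|\le C\sqrt D,\qquad \mathbb E_nz^2\le CD(1+\max|z|).$$
For $\omega_0\in\Omega$, consider
$$\chi=k_J^{-1}\sum_jU_{Jj}(\omega_0)W_{Jj}=k_J^{-1}U_J(\omega_0)^{\rm T}U_J .$$
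Its coefficients have $L_1$ norm 1, so $|\mathbb E_n(z\chi)|\le g+C\lambda$. It equals 1 at $\omega_0$, and by Lemma A4(c) it is at most $C(L/k_J)^{1/2}$ in absolute value elsewhere. Hence
$$|z(\omega_0)|\le CN\{g+\lambda+(DL/k_J)^{1/2}\}\le C\sqrt L\,n^{3/4+1/60}\,\bar g,$$
where we used (A7), $B\le n^{1/5}$ and $\bar g\ge n^{-1/2}$. Using (A7) once more,
$$\mathbb E_nz^2\le C\sqrt L\,n^{29/30}\,\bar g^2.\tag{A8}$$

*Step 4: no relevant covariate is accepted.* Run the forward search on the decoys alone, without stopping. This path has at most $p$ models and depends only on the observed pairs $(\omega,Y)$. Given those pairs, the observed values of $U_{0j}$ are independent fair signs for each $j$.

Let $\bar U_j(\omega)$ be the average of $U_{0j}$ over the observations with outcome $\omega$. By Hoeffding's inequality and (A8), the following hold with high probability, for all $j\le s_0$ and all models on the path:
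$$|\mathbb E_n(zU_{0j})|\le C(L\,\mathbb E_nz^2/n)^{1/2}=o(\bar g),$$
$$\{\mathbb E_n(\epsilon U_{0j})\}^2\le0.9L\,\mathbb E_n\epsilon^2/n,\qquad \max_\omega|\bar U_j(\omega)|=o(1).$$
The bound with constant 0.9 fails with probability at most $2s_0n^{-0.45}\to0$. With (A7), the score of $V_j$ satisfies
$$|\mathbb E_n(rV_j)|\le\{1+o(1)\}(0.9\bar YL/n)^{1/2}+o(\bar g).\tag{A9}$$
This is $o(1)$, since $g\le C$.

We next bound the gain from adding $V_j$ and refitting. Within outcome $\omega$, the sample average of $e^{xU_{0j}}$ is $\cosh x+\bar U_j(\omega)\sinh x$. Comparing second derivatives shows that, uniformly in $x$,
$$\log\{\cosh x+\bar U_j(\omega)\sinh x\}\ge x\bar U_j(\omega)+\{1-o(1)\}\log\cosh x .$$
Let $f$ be any linear predictor of model $S$. Average within outcomes, apply $e^y\ge e^{\hat f}(1+y-\hat f)$, and use the score equations. This gives
$$\ell(f+xV_j)-\ell(\hat f)\le x\,\mathbb E_n(rV_j)-\{1-o(1)\}\bar Y\log\cosh x .$$
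As $y\to0$, $\sup_x(xy-\log\cosh x)\sim y^2/2$. By (A9), the gain $\Gamma_j$ from adding $V_j$ therefore obeys
$$\sqrt{\Gamma_j}\le\{1+o(1)\}(0.45L/n)^{1/2}+o(\bar g).\tag{A10}$$

Suppose that, for some $\eta_1\ge0$, STEPWISE accepts a relevant covariate, and let $V_j$ be the first. The preceding model lies on the decoy path. Acceptance requires $\Gamma_j\ge\tau\ge L/(2n)$. Since $V_j$ is at least as good as every decoy, Lemma A3 gives $\Gamma_j\ge cg^2$. Thus $\bar g\le C\sqrt{\Gamma_j}$, and (A10) yields $1\le\sqrt{0.9}+o(1)$, a contradiction. The backward stage only deletes variables, so all $s_0$ nonzero slopes are estimated by zero. This proves (i).

*Step 5: the number of steps.* Fix $\eta_1$ and take $S=F_{k^*}$. Stopping and Lemma A3 give $\bar g\le C\lambda$, so $D\le CB\lambda=o(1)$. By (i) and Lemma A1(ii),
$$1\le C\{\sqrt D+(k^*+s_0+1)^{1/2}D\}.$$
Hence $k^*+s_0+1\ge c\Lambda n/(s_0L)$. Since $s_0\le n^{2/5}$, we obtain $k^*\ge n/s_0\ge n^{1-a}$. □

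**Proof of Theorem 3.** (i) By Hoeffding's inequality, with high probability all entries of $\mathbb E_n\mathbf X^{\otimes2}-E\mathbf X^{\otimes2}$ are $O(\lambda)$. With Lemma A1(i), Taylor expansion gives, for $\|\Delta\|_1\le1$,
$$\ell(\beta_*)-\ell(\beta_*+\Delta)\ge c\|\Delta\|^2-C\lambda\|\Delta\|_1 .$$
Let $\mathcal C$ be the convex set of $\Delta$ for which the penalized likelihood at $\beta_*+\Delta$ is at least that at $\beta_*$. For $\lambda'\ge2C\lambda$, every $\Delta\in\mathcal C$ with $\|\Delta\|_1\le1$ satisfies
$$c\|\Delta\|^2+\lambda'\|\Delta\|_1/2\le2\lambda'\sqrt s\,\|\Delta\|.$$
So $\|\Delta\|\le C\sqrt s\lambda$ and $\|\Delta\|_1\le Cs\lambda=o(1)$. Since $0\in\mathcal C$, convexity excludes points of $\mathcal C$ with $\|\Delta\|_1>1$.

(ii) Use Example 2. The conditions follow as in Step 1 above, because $\sqrt k\,h/H=Z/L-\sqrt k1_A$. The predictor $h=(H/k)\sum_jW_j$ uses $k=o(s_0)$ covariates, and its slopes have $L_1$ norm $O(H)=o(\sqrt{s_0})$. As $b$ is increasing, $\ell(\beta_*)-\ell(h)\le H\,\mathbb E_n(Y1_A)=O_p(H/k)$. Lemma A2 then gives
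$$\sup_\beta\ell(\beta)-\ell(h)=O_p(L^3/\sqrt{s_0}+s_0/n).\tag{A11}$$
Compare the penalized likelihoods of $\hat\beta^{\rm L}$ and $h$. Uniformly in $\lambda'\ge n^{-1/2}$,
$$\sum_{j\ge1}|\hat\beta^{\rm L}_j|\le o(\sqrt{s_0})+O_p(L^3\sqrt{n/s_0}+s_0/\sqrt n)=o_p(\sqrt{s_0}).$$
The $s_0$ true slopes sum to at least $\sqrt{s_0}$, so the Cauchy–Schwarz inequality finishes the proof. □

**Proof of Theorem 4.** Let $\hat S$ be the selected model.

(i) Comparison with $\mathcal M$ gives $\ell(\beta_*)-\ell(\hat\beta^{\rm E})+\tau|\hat S|\le\tau s$. Put $R=\mathbb E_n\psi\{\mathbf X^{\rm T}(\hat\beta^{\rm E}-\beta_*)\}$. By Lemma A1(iv),
$$cR+\tau|\hat S|\le\tau s+C(|\hat S|+s)\lambda^2 .$$
For $\eta_1\ge2C$, this gives $|\hat S|\le3s$ and $R\le Cs\lambda^2$. Apply Lemma A1(ii).

(ii) In Example 2, compare $\hat S$ with the model consisting of the intercept and all $W_j$. By (A11) and $\tau\ge L/(2n)$, uniformly in $\eta_1\ge0$,
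$$|\hat S|\le k+1+O_p(nL^2/\sqrt{s_0}+s_0/L)=o_p(s_0).$$
Thus all but $o_p(s_0)$ of the true slopes are estimated by zero. □

**Proof of Theorem 5.** Part (i) is contained in Lemma A2. For (ii), use Example 3.

Under the uniform law, the covariance matrix of the covariates is $\mathbf I+\gamma^2\mathbf 1^{\otimes2}$, and $\gamma^2N\to0$. The actual law has density in $[1/2,3/2]$ with respect to the uniform law. Under it, each covariate has mean $o(1)$ and variance $1+o(1)$. The conditions follow.

Put $\alpha=\delta N/n$. The linear predictors are exactly the functions $f$ with $f(0)=\sum_\omega\{N^{-1}+\alpha h(\omega)\}f(\omega)$. Indeed, the intercept and all covariates satisfy this equation, and the dimensions agree. Solving for $f(0)$ gives
$$f(0)=\sum_{\omega\ne0}t_\omega f(\omega),\qquad t_\omega=\{1+o(1)\}\alpha h(\omega).$$
Let $n_\omega$ and $\bar Y_\omega$ be the cell counts and means, and put $e_\omega=\bar Y_\omega-\mu\{\theta(\omega)\}$. By Bernstein's inequality, with high probability $n_\omega\sim nP(\omega)$ and $|e_\omega|\le C(NL/n)^{1/2}$, uniformly in $\omega$.

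The fit $\hat f$ exists by (i). Its score equations are
$$\mu\{\hat f(\omega)\}=\bar Y_\omega+t_\omega\zeta/n_\omega\quad(\omega\ne0),\qquad \zeta=n_0[\bar Y_0-\mu\{\hat f(0)\}]\le n_0\bar Y_0 .$$
Each $t_\omega\mu^{-1}(\bar Y_\omega+t_\omega\zeta/n_\omega)$ increases with $\zeta$. Replacing $\zeta$ by $n_0\bar Y_0$ gives
$$\hat f(0)-\theta(0)\le\sum_{\omega\ne0}t_\omega\{\mu^{-1}(\bar Y_\omega)-\theta(\omega)\}+CN\alpha^2,$$
where $C$ does not depend on $\delta$.

Expand the sum to second order in the $e_\omega$, which are independent given the counts. In both families, $\kappa=-\tfrac12\sigma(-1)(\mu^{-1})''\{\mu(-1)\}$ is positive. The quadratic term has conditional mean
$$-\sum_{\omega\ne0}\frac{\{\kappa+o(1)\}t_\omega}{n_\omega}=-\left\{\frac{2\kappa}3+o(1)\right\}\frac{\alpha N^2}n$$
and standard deviation $O(\alpha N^{3/2}/n)$. The linear term has mean zero and standard deviation $O(\alpha N/\sqrt n)$. The remainder is $O\{\alpha N(NL/n)^{3/2}\}$. These last three quantities are all $o(\alpha N^2/n)$. For small $\delta$, with high probability,
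$$\hat f(0)-\theta(0)\le-(\kappa/2-C\delta)\,\delta N^3/n^2\le-cN^3/n^2 .$$
Finally, $|\hat f(0)-\theta(0)|\le3\sqrt N\|\hat\beta_{\mathcal M}-\beta_*\|$. □

### Additional Lemmas and Proofs

We use three standard facts.

**(F1)** Given the covariates, the errors are independent, centered and uniformly subexponential. By Bernstein's inequality, for fixed $\mathbf v$ and $x>0$, we have $|\sum_i\epsilon_iv_i|\le C(\|\mathbf v\|\sqrt x+\|\mathbf v\|_\infty x)$ with probability at least $1-2e^{-x}$.

**(F2)** Let $\xi\in\mathbb R^d$ satisfy $\|\xi\|^2\le Cd$ and $E\xi^{\otimes2}\succeq c\mathbf I$. If $d\log N=o(N)$, then with high probability the second moment matrix of $N$ independent copies lies between $\{1-o(1)\}E\xi^{\otimes2}$ and $\{1+o(1)\}E\xi^{\otimes2}$. This follows from the matrix Chernoff inequality [19].

**(F3)** Under Conditions (2)–(4), suppose $n\ge Ck\log p\,\log^3(Ck\log p)$. With probability at least $1-e^{-cn/k}$, every $k$-sparse $\Delta$ satisfies $\mathbb E_n(\mathbf X^{\rm T}\Delta)^2\ge c\|\Delta\|^2$. This follows from [20, Theorem 1.8]. Its lower bound on the dimension can be met by appending $n$ independent signs to $\mathbf X$.

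We also use the elementary inequalities
$$b(\theta+u)-b(\theta)-\mu(\theta)u\ge c\psi(u)\qquad(|\theta|\le K+1),\tag{A12}$$
$$|xu|\le\delta\psi(u)+x^2/(4\delta)\qquad(|x|\le\delta).\tag{A13}$$
The first follows from Taylor's theorem for $|u|\le1$ and from convexity otherwise.

**Lemma A1.** *Suppose Conditions (1)–(4) hold and $q_n\ge1$, and fix $\delta>0$. With high probability,*

*(i) $\|\mathbb E_n(\epsilon\mathbf X)\|_\infty\le C\lambda$;*

*and for all $k\le q_n$ and all $k$-sparse $\Delta$, writing $u=\mathbf X^{\rm T}\Delta$ and $R=\mathbb E_n\psi(u)$,*

*(ii) $\|\Delta\|\le C(\sqrt R+\sqrt k\,R)$;*

*(iii) $|\mathbb E_n(\epsilon u)|\le\delta R+C_\delta k\lambda^2$;*

*(iv) $\ell(\beta_*)-\ell(\beta_*+\Delta)\ge cR-Ck\lambda^2$.*

*In particular, $\hat\beta_S$ exists whenever $|S\cup\mathcal M|\le q_n$.*

The proof uses Maurey's sampling argument as in [21]. The device of covering successively smaller cells comes from work on $L_1$ discretization [22,23].

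**Proof.** Part (i) follows from (F1) and a union bound. Work on the event in (F3) for sparsity $2q_n$. Then
$$c\|\Delta\|^2\le\mathbb E_nu^2\le\max(1,K\sqrt k\|\Delta\|)R,$$
which gives (ii). Part (iv) follows from (iii) and (A12).

For (iii), fix $k$ and let $\Gamma=C_1k\log p$. Let $\mathcal T$ be the set of vectors $\mathbf v=(\mathbf X_i^{\rm T}\Delta)_{i\le n}$ with $\Delta$ $k$-sparse and $\sum_i\psi(v_i)\le\Gamma$. Suppose $\mathbf v,\mathbf v'\in\mathcal T$ and $\|\mathbf v-\mathbf v'\|_\infty\le y$ with $y\ge1$. Since $\psi(x+x')\le2\psi(x)+2\psi(x')$,
$$\|\mathbf v-\mathbf v'\|^2\le4y\Gamma,\qquad K^2\|\Delta-\Delta'\|_1^2\le yH,\qquad\text{where }H=Ck\Gamma/n.\tag{A14}$$
Thus $\mathcal T$ has sup-norm diameter at most $\max(1,H)$. Let $j_0\ge0$ be the least integer with $2^{j_0}\ge H$. Then $j_0\le CL$.

We construct nested partitions $\mathcal P_{j_0}=\{\mathcal T\},\dots,\mathcal P_0$ in which the cells of $\mathcal P_j$ have diameter at most $2^j$. By (A14), the coefficient vectors of a cell of $\mathcal P_{j+1}$ lie in an $L_1$ ball of radius $(2^{j+1}H)^{1/2}/K$. Every point of this ball is the mean of a random vertex. By Hoeffding's inequality, some average of $\lceil16H2^{-j}\log(4n)\rceil$ vertices approximates its $n$ linear predictors within $2^{j-1}$. Counting these averages, we can arrange that
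$$\log|\mathcal P_j|\le x_j:=CH2^{-j}L\log p\qquad(j<j_0),$$
with $x_j\ge L\log p$.

Choose a representative in each cell, taking 0 at the top level. For $\mathbf v\in\mathcal T$, let $\mathbf v_j$ be its representative at level $j$. Apply (F1) with $x=2x_j$ to the at most $e^{x_j}$ differences $\mathbf v_j-\mathbf v_{j+1}$. By (A14) and $kL\log p/n\le L^{-3}$, each has inner product with $\boldsymbol\epsilon=(\epsilon_i)_{i\le n}$ bounded in absolute value by
$$C\{(2^j\Gamma x_j)^{1/2}+2^jx_j\}\le C\Gamma L^{-3/2}.$$
The failure probability, summed over $j$ and $k$, tends to zero. By (i) and (A14), the remainder satisfies $|\boldsymbol\epsilon^{\rm T}(\mathbf v-\mathbf v_0)|\le Cn\lambda\sqrt H\le C\Gamma/\sqrt{C_1}$. For large $C_1$, we conclude that $\sup_{\mathcal T}|\boldsymbol\epsilon^{\rm T}\mathbf v|\le\delta\Gamma$.

If $\sum_i\psi(v_i)>\Gamma$, choose $x>1$ with $\sum_i\psi(v_i/x)=\Gamma$. Since $\psi(xy)\ge x\psi(y)$, we get $|\boldsymbol\epsilon^{\rm T}\mathbf v|\le x\delta\Gamma\le\delta\sum_i\psi(v_i)$. This proves (iii). □

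**Lemma A2.** *Suppose Conditions (1)–(3) hold. Let $S\supseteq\mathcal M$ be nonrandom, with $d=|S|$ and $dL=o(n)$. Then $\hat\beta_S$ exists with high probability, and*
$$\ell(\hat\beta_S)-\ell(\beta_*)=O_p(d/n),\qquad\|\hat\beta_S-\beta_*\|=O_p\{(d/n)^{1/2}+d^{5/2}/n^2\}.$$

**Proof.** Let $\theta=\mathbf X^{\rm T}\beta_*$ and $\mathbf A=\mathbb E_n\{\sigma(\theta)\mathbf X_S^{\otimes2}\}$. By (F2), $\mathbf A\succeq c\mathbf I$ with high probability. Consider the Newton step
$$\Delta_0=\mathbf A^{-1}\mathbb E_n(\epsilon\mathbf X_S),\qquad u_0=\mathbf X_S^{\rm T}\Delta_0 .$$
At each observation, $u_0$ is a linear combination of the errors whose squared coefficients sum to at most $Cd/n$. Each coefficient is at most $Cd/n$ in absolute value. Fact (F1) and moment calculations give
$$\max_i|u_{0i}|=o_p(1),\qquad\mathbb E_nu_0^4=O_p(d^2/n^2),\qquad\|\Delta_0\|=O_p\{(d/n)^{1/2}\}.$$

Every linear predictor $v$ of model $S$ satisfies $\mathbb E_n(\epsilon v)=\mathbb E_n\{\sigma(\theta)u_0v\}$. By (A12) and (A13), $\ell(\theta+v)-\ell(\theta)\le C\mathbb E_nu_0^2=O_p(d/n)$, uniformly in $v$.

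Next, put $e=\mu(\theta+u_0)-\mu(\theta)-\sigma(\theta)u_0$, so that $|e|\le Cu_0^2$ at the observations. The same two inequalities give
$$\ell(\theta+u_0)-\ell(\theta+u_0+v)\ge\mathbb E_n(ev)+c\,\mathbb E_n\psi(v)\ge\frac c2\,\mathbb E_n\psi(v)-C\,\mathbb E_nu_0^4 .$$
The maximizer therefore exists, and its $v$ has $R=\mathbb E_n\psi(v)=O_p(d^2/n^2)$. As in the proof of Lemma A1(ii), the coefficients of $v$ have norm at most $C(\sqrt R+\sqrt d\,R)$. □

**Lemma A3.** *Suppose $\bar Y\le C$, which holds with high probability under Condition (1). Let $S\ni0$ have a fit with residual $r$. Adding a covariate $X_j$ bounded by $K$ increases the maximized log-likelihood by at least $c\{\mathbb E_n(rX_j)\}^2$.*

**Proof.** The fitted means average to $\bar Y$, so $|\mathbb E_n(rX_j)|\le2K\bar Y$. Both families satisfy $\sigma(\theta+y)\le\mu(\theta)e^{|y|}$. Add $xX_j$ to the fitted predictor. For $|x|\le1/K$, the second derivative of the log-likelihood in $x$ is at least $-eK^2\bar Y$. Take $x=\mathbb E_n(rX_j)/(eK^2\bar Y)$. □

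**Lemma A4.** *In Example 1, consider functions $v=x_0+x_1Z+\sum_{i=1}^J\mathbf c_i^{\rm T}U_i$, where each $\mathbf c_i$ has sum zero. Put $[v]^2=x_0^2+x_1^2+\sum_i\|\mathbf c_i\|^2$. There is a list $\Omega$ of $N=\lceil n^{3/4}\rceil$ outcomes of the reference experiment such that, under the uniform law on $\Omega$:*

*(a) $E(v+\sum_i\gamma_i\sqrt{k_i}\,1_{A_i})^2=\{1+o(1)\}([v]^2+\sum_i\gamma_i^2)$, uniformly in the coefficients;*

*(b) $E|v|\ge c[v]$ for all $v$;*

*(c) $|U_J(\omega)^{\rm T}U_J(\omega')|\le C(k_JL)^{1/2}$ for distinct entries $\omega,\omega'$ of the list.*

**Proof.** Draw the $N$ outcomes independently. We show that each property holds with high probability.

Under the reference law, $E(\mathbf c_i^{\rm T}U_i)^2=\|\mathbf c_i\|^2k_i/(k_i-1)$, and the only cross terms in (a) are $2x_0\gamma_i/\sqrt{k_i}$. So (a) holds for that law. The underlying random vector has dimension and squared norm of order $k_J$, and $k_JL=o(N)$. Fact (F2) transfers (a) to the list.

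A balanced vector can be generated by pairing its coordinates at random and giving each pair opposite signs, independently across pairs. Given the pairings, $|v|$ is distributed as the absolute value of a Rademacher sum whose squared coefficients total at most $2[v]^2$. Under the reference law we thus have $Ev^4\le12[v]^4$ and $Ev^2\ge[v]^2$. Hölder's inequality gives $E|v|\ge[v]/\sqrt{12}$. By symmetrization and contraction, the list average of $|v|$ differs from this expectation by $O_p\{(k_J/N)^{1/2}\}=o_p(1)$, uniformly over $[v]\le1$. This proves (b).

The same pairing, Hoeffding's inequality and a union bound over $N^2$ pairs give (c). □
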